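# Equilibrium Tracking with Multiple Equilibria: Sharp Bounds for $d$-Contracting Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davydov, Centorrino, Gokhale, Russo, and Bullo proved that a contracting system follows its unique moving equilibrium with an error proportional to the speed $v$ of its parameter. In this article, we replace contraction of lengths by contraction of $d$-dimensional volumes. This weaker hypothesis permits multiple equilibria, saddles, and bifurcations, and we determine the resulting tracking exponent. For $d=1$, the linear bound persists when the contraction metric depends on the parameter. For $1<d\le2$, the time-averaged residual of every bounded trajectory is $O(v^{1/(1+d)})$ with an explicit constant, and this exponent is optimal. If the equilibria are uniformly nondegenerate, the averaged residual and tracking error are again $O(v)$. For $d>2$, tracking can fail. The main tool is an explicit Lyapunov function for $d$-contracting vector fields. We apply the results to nonmonotone inclusions.

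## I. Introduction

*Problem description and motivation:* Many online algorithms for optimization and games take the form $\dot x=F(x,\theta(t))$, where $\theta$ collects the changing problem data and the zeros of $F(\cdot,\theta)$ are the solutions. The equilibrium tracking theorem of Davydov et al. [1, Theorem 2] applies when every $F(\cdot,\theta)$ is contracting [2] with rate $c$ in a common norm and $F$ is $\ell_\theta$-Lipschitz in $\theta$. If $\|\dot\theta\|\le v$, it bounds the asymptotic tracking error by $\ell_\theta v/c^2$ and the asymptotic residual $\|F(x,\theta)\|$ by $\ell_\theta v/c$.

Contractivity forces the equilibrium to be unique, so this theorem does not cover bistable systems or games with several Nash equilibria. Its authors suggest $k$-contraction as a possible route to problems with several solutions. We ask how far contractivity can be weakened in this direction, and at what cost in accuracy.

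*Literature review:* Contraction-based tracking bounds for primal-dual dynamics appear in [3], [4]. Saoud [5] treats moving sets of equilibria. His direct tracking estimate requires each frozen field to decrease the distance to its zero set, which excludes saddles. For time-varying nonconvex problems, [6] and [7] rely on local convexity properties or local convexification.

Contraction in a fractional dimension goes back to Douady and Oesterlé [8]; see [9], [10] for control-theoretic treatments. For autonomous systems, Smith [11] and Li and Muldowney [12] showed that area contraction forces bounded trajectories to approach equilibria. Their proofs use Pugh's closing lemma and give no rate. Likewise, Conley's Lyapunov functions [13] and the invariant-measure approach to slow variation [14] give qualitative conclusions only. We know of no earlier quantitative tracking bound under area contraction alone.

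*Contributions:* We make four contributions. First, Theorem 2 constructs, for every Lipschitz $d$-contracting field with $1<d\le2$, a function $W$ with
$$\nabla W^\top F=-\|F\|^d,\qquad \|\nabla W\|\le K\|F\|^{d-1}.$$
The proof borrows the device of transporting a spanning surface from the Bendixson criteria in [11], [15]. Looking for a closed one-form that is positive along the flow is in the spirit of Sullivan [16]. To our knowledge, the formula for $W$ and its gradient bound are new.

Second, our main result, Theorem 3, extends equilibrium tracking to all $d\in[1,2]$, with no common metric and no restriction on the parameter speed. Theorem 4 recovers linear dependence on the speed for systems with several nondegenerate equilibria.

Third, Theorem 5 applies the main result to forward-backward splitting dynamics for operators that need not be monotone.

Finally, Theorem 6 shows that the exponent $1/(1+d)$ is optimal, already in the plane. Two examples show that neither the time average nor the restriction $d\le2$ can be removed.

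## II. Notation and Preliminaries

*a) Notation:* Throughout, $n\ge2$ and $\mathcal X\subseteq\mathbb R^n$ is closed and convex with nonempty interior. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values. The area of the parallelogram spanned by $u$ and $w$ is $\|u\wedge w\|$. For any matrix $A$ and any skew-symmetric $S$,
$$\|Au\wedge Aw\|\le\sigma_1(A)\sigma_2(A)\|u\wedge w\|,\qquad |w^\top Su|\le\|S\|\,\|u\wedge w\|.\tag{1}$$
The second inequality follows on replacing $w$ by its component orthogonal to $u$.

*b) Contraction in dimension $d$:* Let $\phi_t$ denote the flow of a $C^1$ vector field $F$ on $\mathbb R^n$.

**Definition 1 ($d$-contraction).** Let $d\in[1,2]$. The field $F$ is *$d$-contracting on $\mathcal X$* with rate $c>0$ and overshoot $M\ge1$ if, for all $x\in\mathcal X$ and $t\ge0$, the point $\phi_t(x)$ is defined, lies in $\mathcal X$, and
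$$\sigma_1(D\phi_t(x))\,\sigma_2(D\phi_t(x))^{d-1}\le Me^{-ct}.\tag{2}$$

Lengths shrink when $d=1$, and areas shrink when $d=2$. The property becomes weaker as $d$ increases. In particular, it always implies $2$-contraction, because
$$\sigma_1\sigma_2\le(\sigma_1\sigma_2^{d-1})^{2/d}.\tag{3}$$

Let $\lambda_1(x)\ge\lambda_2(x)$ be the two largest eigenvalues of the symmetric part of $DF(x)$. On a forward-invariant $\mathcal X$, the standard condition [10], [11]
$$\lambda_1(x)+(d-1)\lambda_2(x)\le-c\quad\text{for all }x\in\mathcal X\tag{4}$$
implies (2) with $M=1$. Contraction in another norm, or in a uniformly equivalent Riemannian metric, changes only $M$.

## III. Equilibrium Tracking for Parameter-Varying $d$-Contracting Dynamical Systems

Let $\Theta\subseteq\mathbb R^q$ carry a norm $\|\cdot\|_\Theta$, and let $\theta:\mathbb R_{\ge0}\to\Theta$ be continuously differentiable. We study trajectories in $\mathcal X$ of
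$$\dot x(t)=F(x(t),\theta(t)),\tag{5}$$
and we denote the path length of the parameter by $P(t)=\int_0^t\|\dot\theta(\tau)\|_\Theta\,d\tau$. Our assumptions are as follows.

- **(A1)** For each $\theta\in\Theta$, the field $F(\cdot,\theta)$ is $d$-contracting on $\mathcal X$ with rate $c$ and overshoot $M$, and $\|D_xF\|\le\ell_x$ on $\mathcal X$.
- **(A2)** For each $x\in\mathcal X$, the map $F(x,\cdot)$ is $\ell_\theta$-Lipschitz.

Assumption (A1) concerns only the frozen systems. It may be verified in a different metric for each $\theta$, and these metrics need not depend continuously on $\theta$. We set
$$K:=1+2M\ell_x/c.$$

The analysis in [1] uses the residual as a Lyapunov function. Near a saddle the residual can grow, so we first construct a replacement.

**Theorem 2 (Lyapunov function for $d$-contracting dynamics).** *Let $1<d\le2$. Let $F$ be $d$-contracting on $\mathcal X$ with rate $c$ and overshoot $M$, and let $\|DF\|\le\ell_x$ on $\mathcal X$. Then there is a $C^1$ function $W:\mathcal X\to\mathbb R$ such that, for all $x\in\mathcal X$,*
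$$\nabla W(x)^\top F(x)=-\|F(x)\|^d,\qquad\|\nabla W(x)\|\le K\|F(x)\|^{d-1}.\tag{6}$$

*Proof.* Put $s=d-1\in\,]0,1]$. For $\varepsilon\ge0$, define
$$a_\varepsilon=(\varepsilon^2+\|F\|^2)^{(s-1)/2}F,\qquad S_\varepsilon=Da_\varepsilon-Da_\varepsilon^\top,$$
where $a_0$ and $S_0$ are set to zero at equilibria. The Jacobian of $y\mapsto(\varepsilon^2+\|y\|^2)^{(s-1)/2}y$ is symmetric, with eigenvalues between $0$ and $(\varepsilon^2+\|y\|^2)^{(s-1)/2}$. Therefore
$$\|S_\varepsilon\|\le2\ell_x(\varepsilon^2+\|F\|^2)^{(s-1)/2}.\tag{7}$$
We will show that $\nabla W=-\eta_0$ defines the required function, where
$$\eta_\varepsilon(x)=a_\varepsilon(x)+\int_0^\infty D\phi_t(x)^\top S_\varepsilon(\phi_t(x))\,F(\phi_t(x))\,dt.\tag{8}$$

*Step 1: pointwise estimates.* At an equilibrium, $\eta_\varepsilon=0$. Otherwise, fix a unit vector $\xi$ and put
$$u=D\phi_t(x)F(x)=F(\phi_t(x))\ne0,\qquad w=D\phi_t(x)\xi.$$
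Using (1), (7), the inequality $\|u\wedge w\|\le\|u\|\|w\|$, and (2), we obtain
$$\begin{aligned}
|w^\top S_\varepsilon u|&\le2\ell_x\|u\|^{s-1}\|u\wedge w\|\le2\ell_x\|u\wedge w\|^s\|w\|^{1-s}\\
&\le2\ell_x(\sigma_1\sigma_2)^s\sigma_1^{1-s}\|F(x)\|^s\le2\ell_xMe^{-ct}\|F(x)\|^s,
\end{aligned}$$
where $\sigma_i=\sigma_i(D\phi_t(x))$. Hence the integral in (8) converges. Since $\|a_\varepsilon\|\le\|F\|^s$ and $u^\top S_\varepsilon u=0$,
$$\|\eta_\varepsilon\|\le K\|F\|^s,\qquad\eta_\varepsilon^\top F=a_\varepsilon^\top F.\tag{9}$$
Each $\eta_\varepsilon$ is continuous, by dominated convergence away from equilibria and by (9) at equilibria. Dominated convergence also gives $\eta_\varepsilon\to\eta_0$ pointwise as $\varepsilon\to0$.

*Step 2: vanishing circulation.* Fix $\varepsilon>0$ and write $a=a_\varepsilon$, $S=S_\varepsilon$. Let $\gamma$ parametrize the boundary of a triangle $\triangle\subset\mathcal X$. Put $\gamma_t=\phi_t\circ\gamma$ and $\Gamma(t)=\oint a(\gamma_t)^\top\gamma_t'$. The variational equation gives
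$$\dot\Gamma=\oint\big[(Da\,F)^\top\gamma_t'+a^\top DF\,\gamma_t'\big].$$
The derivative of $a^\top F$ along the closed curve $\gamma_t$ integrates to zero, that is,
$$0=\oint\big[F^\top Da\,\gamma_t'+a^\top DF\,\gamma_t'\big].$$
Subtracting, we find $\dot\Gamma=\oint(SF)^\top\gamma_t'$. Since $\gamma_t'=D\phi_t(\gamma)\gamma'$, integration in $t$ and Step 1 yield
$$\lim_{t\to\infty}\Gamma(t)=\oint\eta_\varepsilon(\gamma)^\top\gamma'.$$
On the other hand, Stokes' theorem on the $C^1$ surface $\phi_t(\triangle)$, together with (1), (3), and (7), gives
$$|\Gamma(t)|\le2\ell_x\varepsilon^{s-1}(Me^{-ct})^{2/d}\operatorname{area}(\triangle)\longrightarrow0.$$
Thus $\eta_\varepsilon$ has zero circulation around every triangle in $\mathcal X$. By bounded convergence, so does $\eta_0$.

*Step 3: the potential.* Fix $x_0\in\mathcal X$, and let $W(x)$ be the line integral of $-\eta_0$ along the segment from $x_0$ to $x$. By Step 2, $W(y)-W(x)$ is the line integral of $-\eta_0$ along the segment from $x$ to $y$. As $\eta_0$ is continuous, $\nabla W=-\eta_0$. Now (6) follows from (9). ∎

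We can now state the main result.

**Theorem 3 (Equilibrium tracking for $d$-contracting dynamics).** *Let (5) satisfy (A1) and (A2).*

*(i) If $d=1$, each frozen system has a unique equilibrium $x^\star(\theta)\in\mathcal X$. The error $E(t)=\|x(t)-x^\star(\theta(t))\|$ satisfies*
$$E(t)\le Me^{-ct}\Big(E(0)+(M-1)\frac{\ell_\theta}{c}P(t)\Big)+\frac{M\ell_\theta}{c}\int_0^te^{-c(t-\tau)}\|\dot\theta(\tau)\|_\Theta\,d\tau.$$
*In particular, $\limsup_{t\to\infty} E(t)\le M\ell_\theta c^{-2}\limsup_{t\to\infty}\|\dot\theta(t)\|_\Theta$.*

*(ii) Let $1<d\le2$. Suppose that the trajectory stays in a convex set $\mathcal C\subseteq\mathcal X$ of diameter at most $R>0$, and that $\|F\|\le B$ on $\mathcal C\times\Theta$ for some $B>0$. Put $\Omega=dKB^{d-1}R$. Then, for every $T>0$,*
$$\Big(\frac1T\int_0^T\|F(x(t),\theta(t))\|^d\,dt\Big)^{1/d}\le\Big(\frac\Omega T\Big)^{1/d}+2\Big(K\Omega\,\ell_\theta\frac{P(T)}T\Big)^{1/(1+d)}.\tag{10}$$

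*(iii) In the setting of (ii), let $v=\limsup_{T\to\infty}P(T)/T$. Then*
$$\limsup_{T\to\infty}\frac1T\int_0^T\|F(x(t),\theta(t))\|\,dt\le2\big(dK^2B^{d-1}R\,\ell_\theta\,v\big)^{1/(1+d)}.$$

*Proof.* Regarding item (i), each frozen flow map $\phi_t$ is $Me^{-ct}$-Lipschitz on $\mathcal X$. Banach's theorem therefore gives a unique equilibrium, which attracts all of $\mathcal X$.

We use Alekseev's variation-of-constants argument [17]. Let $\phi$ be the flow frozen at $\bar\theta$. The derivative of $\tau\mapsto\phi_{t-\tau}(x(\tau))$ is
$$D\phi_{t-\tau}(x(\tau))\big[F(x(\tau),\theta(\tau))-F(x(\tau),\bar\theta)\big].$$
Integrating over $[0,t]$ gives
$$\|x(t)-x^\star(\bar\theta)\|\le Me^{-ct}\|x(0)-x^\star(\bar\theta)\|+M\ell_\theta\int_0^te^{-c(t-\tau)}\|\theta(\tau)-\bar\theta\|_\Theta\,d\tau.\tag{11}$$
Applying (11) to a constant parameter and its equilibrium, and letting $t\to\infty$, shows that $x^\star$ is $(M\ell_\theta/c)$-Lipschitz. Now take $\bar\theta=\theta(t)$, so that $\|x(0)-x^\star(\bar\theta)\|\le E(0)+M\ell_\theta P(t)/c$. By Fubini's theorem, the integral in (11) is at most
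$$\frac1c\int_0^te^{-c(t-\tau)}\|\dot\theta(\tau)\|_\Theta\,d\tau-\frac{e^{-ct}}cP(t).$$
Substitution proves item (i).

Regarding item (ii), split $[0,T]$ into $J$ intervals, each carrying parameter path length $P(T)/J$. On each interval, let $\bar\theta$ be the parameter value reached after half of this length, and let $W$ be given by Theorem 2 for $F(\cdot,\bar\theta)$. Write
$$\dot x=G+e,\qquad G(t)=F(x(t),\bar\theta),\qquad\|e(t)\|\le\delta:=\frac{\ell_\theta P(T)}{2J}.$$
By (6) and Young's inequality,
$$\frac{\mathrm d}{\mathrm dt}W(x(t))\le-\|G\|^d+K\delta\|G\|^{d-1}\le-\frac1d\|G\|^d+\frac1d(K\delta)^d.\tag{12}$$
Also by (6), the oscillation of $W$ on $\mathcal C$ is at most $KB^{d-1}R=\Omega/d$. Integrating (12) over each interval and summing, we get
$$\frac1T\int_0^T\|G\|^d\,dt\le\frac{J\Omega}T+(K\delta)^d.$$
By Minkowski's inequality and $K\ge1$, the left side of (10) is at most
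$$\Big(\frac{J\Omega}T\Big)^{1/d}+(K+1)\delta\le\Big(\frac{J\Omega}T\Big)^{1/d}+\frac{K\ell_\theta P(T)}J.$$
Let $y=(K\Omega\ell_\theta P(T)/T)^{1/(1+d)}$ and choose $J=\lfloor Ty^d/\Omega\rfloor+1$. The two terms on the right are then at most $y+(\Omega/T)^{1/d}$ and $y$, respectively. This proves (10).

Item (iii) follows from (10) and Jensen's inequality. ∎

The proof of item (i) does not use $\ell_x$, and it works in any norm for which $\|D\phi_t\|\le Me^{-ct}$. With $M=1$, it returns exactly the tracking error bound of [1, Theorem 2] for $C^1$ fields. Items (ii) and (iii) assume nothing about the number, stability, or continuity of the equilibria, and they involve only the average speed of the parameter. If $\mathcal X$ is compact, one may take $\mathcal C=\mathcal X$ and $B=\ell_xR$, since each frozen system has an equilibrium by Brouwer's theorem.

The loss in the exponent is caused by degenerate equilibria rather than by multiple ones. Let $Z(\theta)=\{z\in\mathcal X: F(z,\theta)=0\}$, and consider the following condition.

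- **(A3)** There are $N_0,\Delta,\nu>0$ such that each $Z(\theta)$ is nonempty and has at most $N_0$ points, any two of them at least $\Delta$ apart, and $\|F(x,\theta)\|\ge\nu\operatorname{dist}(x,Z(\theta))$ on $\mathcal X$.

Contracting systems satisfy (A3) with $N_0=1$. By the implicit function theorem, (A3) also holds if $\mathcal X$ and $\Theta$ are compact, $D_xF$ is jointly continuous, and every equilibrium is interior with invertible Jacobian. Saddles are allowed.

**Theorem 4 (Linear tracking of nondegenerate equilibria).** *In the setting of Theorem 3(ii), suppose that (A3) holds. There is a constant $C$, depending only on $d,M,c,\ell_x,B,R,N_0,\Delta,\nu$, such that for all $T>0$,*
$$\nu\int_0^T\operatorname{dist}(x(t),Z(\theta(t)))\,dt\le\int_0^T\|F(x(t),\theta(t))\|\,dt\le C\big(1+\ell_\theta P(T)\big).$$

The proof is in Appendix I. Dividing by $T$ shows that the asymptotic mean residual and mean tracking error are both $O(\ell_\theta v)$, at every speed $v$.

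## IV. $d$-Contracting Dynamics for Nonmonotone Inclusions

**Problem 1.** Given $\mathsf F:\mathbb R^n\to\mathbb R^n$ and a closed, convex, proper function $g$, find $x$ with $0\in\mathsf F(x)+\partial g(x)$.

The solutions are the equilibria of the forward-backward splitting dynamics
$$\dot x=-x+\operatorname{prox}_{\gamma g}(x-\gamma\mathsf F(x)).\tag{13}$$
These dynamics are analyzed in [1] for strongly monotone $\mathsf F$. We allow monotonicity to fail in one direction, which may change from point to point.

**Assumption 1.** The map $\mathsf F$ is $C^1$ with $\|D\mathsf F\|\le L$. For some $d\in\,]1,2]$ and $\mu>0$, the two smallest eigenvalues $\mu_1\le\mu_2$ of the symmetric part of $D\mathsf F$ satisfy $\mu_1+(d-1)\mu_2\ge\mu$ everywhere.

**Theorem 5 (Tracking for forward-backward dynamics).** *Let $\mathsf F_\theta$ satisfy Assumption 1 with common $d,\mu,L$, let each $g_\theta$ be closed, convex, and proper, and let $0<\gamma<2\mu/(dL^2)$. Suppose that the resulting field (13) satisfies (A2) on $\mathbb R^n$. Then items (ii) and (iii) of Theorem 3 hold with*
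$$M=1,\qquad c=\gamma\mu-\tfrac12d\gamma^2L^2,\qquad\ell_x=2+\gamma L.$$

*Proof.* Fix $\theta$. Let $\Pi$ be the convolution of $\operatorname{prox}_{\gamma g_\theta}$ with a smooth probability density supported in the ball of radius $\varepsilon$. Since the proximal map is nonexpansive, $\Pi$ is smooth, nonexpansive, and uniformly within $\varepsilon$ of it.

With $\Pi$ in place of the proximal map, the Jacobian of (13) is $A-I_n$, where $A=D\Pi\,(I_n-\gamma D\mathsf F_\theta)$. Its norm is at most $2+\gamma L$. For $i=1,2$, Weyl's inequality gives
$$\sigma_i(A)\le(1-2\gamma\mu_i+\gamma^2L^2)^{1/2}\le1-\gamma\mu_i+\tfrac12\gamma^2L^2.$$
By Ky Fan's inequality, the $k$ largest eigenvalues of the symmetric part of $A$ sum to at most $\sigma_1(A)+\dots+\sigma_k(A)$. Combining $k=1$ and $k=2$ with weights $2-d$ and $d-1$, we obtain
$$\lambda_1+(d-1)\lambda_2\le-d+\sigma_1(A)+(d-1)\sigma_2(A)\le-c.$$
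Thus the smoothed field satisfies (4) on $\mathbb R^n$. Repeat the proof of Theorem 3(ii) with the smoothed frozen field on each interval. This increases $\delta$ and $B$ by at most $\varepsilon$. Letting $\varepsilon\to0$ concludes the proof. ∎

**Example 1 (Two-player games).** Let player $i\in\{1,2\}$ choose $x_i$ in a compact interval to minimize a smooth cost $J_i(x_1,x_2,\theta)$ with bounded Hessian, uniformly strongly convex in $x_i$. The Nash equilibria solve Problem 1 with $\mathsf F=(\partial_1J_1,\partial_2J_2)$ and $g$ the indicator of the action set. Here $\mu_1+\mu_2=\partial_1^2J_1+\partial_2^2J_2$, so Assumption 1 holds with $d=2$ however strong the coupling is. The mean residual is therefore $O(v^{1/3})$, even if the game is nonmonotone, has no potential, and has several equilibria.

## V. Examples and Sharpness

**Example 2 (The time average is necessary).** Let $1<d\le2$ and
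$$F(x,\theta)=(x_1-x_1^3+\theta,\,-kx_2),\qquad\mathcal X=[-2,2]^2,\qquad\theta(t)=\sin vt.$$
Condition (4) holds for $k>\max\{11,1/(d-1)\}$. Suppose that $\|F\|\le1/8$ while $\theta$ increases from $-1$ to $1$. Then $x_1$ moves from below $-1$ to above $1$. When it first reaches $-1/2$ we have $\theta\ge1/4$, and when it later reaches $1/2$ we have $\theta\le-1/4$. This is a contradiction. Hence the residual exceeds $1/8$ in every period, however small $v>0$ is.

**Example 3 (Dimension two is the threshold).** For $2<d\le3$, the analogue of (2) is $\sigma_1\sigma_2\sigma_3^{d-2}\le Me^{-ct}$. The field $F(x)=(-x_2,x_1,-x_3)$ satisfies it with $M=1$ and $c=d-2$. It has a periodic orbit with residual $1$, even though the parameter is constant.

**Theorem 6 (Optimality of the exponent).** *Let $1<d\le2$ and $\beta>1/(1+d)$. There are smooth planar fields $F_m$ with a scalar parameter that are uniformly bounded on $\mathcal X=[-1,1]^2$ and satisfy (A1) and (A2) there, with constants independent of $m$. They admit periodic parameter curves $\theta_m$ and periodic trajectories $x_m$ such that $v_m:=\sup_t|\dot\theta_m(t)|\to0$ and*
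$$v_m^{-\beta}\lim_{T\to\infty}\frac1T\int_0^T\|F_m(x_m(t),\theta_m(t))\|\,dt\longrightarrow\infty\quad\text{as }m\to\infty.$$

The proof is in Appendix II. It folds a slow invariant line so that it approximates a set of dimension close to $d$. A very small oscillation of the parameter then drives the state along a very long curve.

## VI. Discussion

We have determined the worst-case tracking exponent under $d$-contraction. It equals $1$ for $d=1$ and $1/(1+d)$ for $1<d\le2$, and no positive exponent is possible for $d>2$. The linear law of [1] survives, in the mean, for multistable systems with nondegenerate equilibria.

Theorem 6 concerns bounds that depend only on the first-order constants in our assumptions. Its examples have unbounded second derivatives as $m\to\infty$, and they use an overshoot $M>1$. We leave open whether the exponent improves under a bound on second derivatives, or under the pointwise condition (4). It would also be useful to find discrete-time counterparts of Theorems 2 and 3.

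## Appendix I. Proof of Theorem 4

The first inequality follows from (A3). For the second, (3) lets us assume $d=2$ after changing $M$ and $c$. The letter $C$ denotes constants of the kind allowed in the statement.

Put $f(t)=\|F(x(t),\theta(t))\|\le B$, and for an interval $I$ let $U(I)=\ell_\theta\int_I\|\dot\theta\|_\Theta\,dt$. Suppose that $U(I)\le\delta$. Freeze the parameter at a value $\bar\theta$ taken on $I$, let $W$ be given by Theorem 2, and set
$$g(t)=\|F(x(t),\bar\theta)\|,\qquad w(t)=W(x(t)).$$
Almost everywhere on $I$,
$$|f-g|\le\delta,\qquad|\dot g|\le\ell_x(g+\delta),\qquad\dot w\le-g^2+K\delta g.\tag{14}$$
If $z\in Z(\bar\theta)$ is nearest to $x(t)$, then (6) and (A3) give
$$|w(t)-W(z)|\le\tfrac12K\ell_x\|x(t)-z\|^2\le C_1g(t)^2,\qquad C_1:=\frac{K\ell_x}{2\nu^2}.\tag{15}$$
Let $r=\nu\Delta/8$, $\tau=1/(8\ell_x)$, and $\mathcal E=\{t\in[0,T]:f(t)\ge r\}$.

*Step 1: the set $\mathcal E$ is covered by at most $C(1+\ell_\theta P(T))$ intervals of length $\tau$.* Fix a constant $\delta>0$ with
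$$K\delta\le r/8,\qquad2N_0C_1K^2\delta^2\le\tau r^2/16.$$
Split $[0,T]$ into at most $1+\ell_\theta P(T)/\delta$ closed intervals $I$ with $U(I)\le\delta$, and consider one of them.

Let $\mathcal N\subset\mathbb R$ be the closed $C_1K^2\delta^2$-neighborhood of $W(Z(\bar\theta))$. Its measure is at most $\tau r^2/16$. Let $\varphi$ be a primitive of the indicator function of $\mathbb R\setminus\mathcal N$. If $w\notin\mathcal N$, then $g>K\delta$ by (15), so $\dot w<0$ by (14). Hence $\varphi(w)$ is nonincreasing on $I$. Its total decrease is at most $KBR$, which bounds the oscillation of $W$ on $\mathcal C$.

Suppose that $t\in\mathcal E$ and $[t,t+\tau]\subset I$. By (14), $g+\delta\ge e^{-1/8}r$ on this interval. Thus $g\ge r/2\ge2K\delta$ and $\dot w\le-r^2/8$ there. Consequently $w$ drops by at least $\tau r^2/8$, and $\varphi(w)$ drops by at least $\tau r^2/16$. At most $16KBR/(\tau r^2)$ such intervals can have disjoint interiors. Choosing them greedily from the left covers $\mathcal E\cap I$, with at most one additional interval.

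*Step 2: a local inequality.* Fix $L\ge1$ with $2C_1e^{2\ell_x}e^{-(L-1)/(2C_1)}\le1/16$. We claim that if $I=[t-L,t+L]\subset[0,T]\setminus\mathcal E$, then
$$f(t)\le\tfrac14\big(f(t-L)+f(t+L)\big)+C\,U(I).\tag{16}$$
Now put $\delta=U(I)$. If $\delta\ge r$, the claim follows from $f(t)<r$. Otherwise $g<2r$ on $I$, so the trajectory stays within $\Delta/4$ of $Z(\bar\theta)$. By continuity, its nearest equilibrium is the same throughout $I$.

For $0\le l\le L$, let $Q(l)=\int_{t-l}^{t+l}g^2$, so that $Q'(l)=g(t-l)^2+g(t+l)^2$. Integrating $\dot w\le-\frac12g^2+\frac12K^2\delta^2$ and applying (15) at both endpoints, we get
$$Q(l)-2LK^2\delta^2\le2C_1Q'(l).$$
Therefore $e^{-l/(2C_1)}(Q(l)-2LK^2\delta^2)$ is nondecreasing, and
$$Q(1)\le2C_1e^{-(L-1)/(2C_1)}Q'(L)+2LK^2\delta^2.$$
By (14),
$$g(t)\le e^{\ell_x}\Big(\min_{|t'-t|\le1}g(t')+\delta\Big)\le e^{\ell_x}\big(\sqrt{Q(1)}+\delta\big).$$
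Our choice of $L$ yields $g(t)\le\frac14(g(t-L)+g(t+L))+C\delta$. Since $|f-g|\le\delta$, this proves (16).

*Step 3: integration.* By Step 1, the times in $[0,T]$ to which Step 2 does not apply have measure at most $C(1+\ell_\theta P(T))$. Use $f\le B$ at those times and (16) at all others. Integrating, we obtain
$$\int_0^Tf\,dt\le\frac12\int_0^Tf\,dt+C\big(1+\ell_\theta P(T)\big),$$
which proves the theorem. ∎

## Appendix II. Proof of Theorem 6

The change of coordinates below is modeled on the Gehring–Väisälä construction of quasiconformal maps between Cantor sets [18].

*Step 1: the coordinates.* Choose $p\in\,]1,d[$ with $\beta(1+p)>1$. For an integer $N$, put $\rho=1/(4N)$ and $r=\rho^{1/p}$. Let $\mathbb D$ be the closed unit disc, and let
$$a_i=\Big(-\frac12+\frac{i-1/2}N,\;0\Big),\qquad i=1,\dots,N.$$
The discs $a_i+\rho\mathbb D$ are disjoint and lie in $\frac12\mathbb D$. Since $p<2$, we have $Nr^2\to0$ as $N\to\infty$. Fix $N$ so large that $\frac12\mathbb D$ also contains $N$ disjoint discs $b_i+r\mathbb D$, and
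$$r^{\beta(1+p)-1}<1/4.\tag{17}$$

There is a smooth diffeomorphism $h$ of the plane, equal to the identity outside a compact subset of the open unit disc, such that $h(a_i+\rho z)=b_i+rz$ for all $z\in\mathbb D$. To obtain it, shrink the first discs, move them without collisions to the new centers, and expand them. The isotopy extension theorem [19, Chapter 8] extends this motion to a compactly supported isotopy of the open disc.

Let $H_0$ be the identity. Define $H_{m+1}(a_i+\rho z)=b_i+rH_m(z)$ for $z\in\mathbb D$, and $H_{m+1}=h$ elsewhere. By induction, each $H_m$ is a smooth diffeomorphism equal to the identity outside a compact subset of the open unit disc. In particular, $H_m(\mathcal X)=\mathcal X$. Fix $m\ge1$ and write $H=H_m$. Constants $C$ below do not depend on $m$.

The *level-$k$ discs* are the $N^k$ images of $\mathbb D$ under $k$-fold compositions of the maps $z\mapsto a_i+\rho z$. The *depth* of $z\in\mathcal X$ is the largest $k\le m$ such that $z$ lies in a level-$k$ disc, and it is $0$ outside $\mathbb D$. At depth $k$, the map $H$ is a homothety of ratio $\rho^{-k}$, followed by $h$ (or by the identity if $k=m$), followed by a homothety of ratio $r^k$.

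Let $\Sigma$ be the set of centers of the level-$m$ discs, and put $w(z)=\operatorname{dist}(z,\Sigma)+\rho^m$. At depth $k$,
$$\tfrac12\rho^{k+1}\le w(z)\le3\rho^k.$$
For $k<m$, the lower bound holds because $z$ is outside all level-$(k+1)$ discs, while $\Sigma$ lies in the concentric discs of half their radius. Put $\alpha=1-1/p$, so that $(r/\rho)^k=\rho^{-k\alpha}$. The description of $H$ then gives
$$\|DH\|\le Cw^{-\alpha},\qquad\|(DH)^{-1}\|\le Cw^{\alpha},\qquad\|D^2H\|\le Cw^{-\alpha-1}.\tag{18}$$

*Step 2: the vector field.* Let $\epsilon=\rho^m/2$ and $\Theta=[-r^m,r^m]$. Define
$$G(z,\theta)=\big(\epsilon(r^{-m}\theta-z_1),\,-z_2\big),\qquad F_m(H(z),\theta)=DH(z)\,G(z,\theta).$$
The square $\mathcal X$ is forward invariant for both fields. Since $\Sigma$ lies on the horizontal axis, $\|G\|\le\rho^m+|z_2|\le w(z)$. From (18) and $\rho^m\le w\le3$, we obtain $\|F_m\|\le C$ and
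$$\|D_xF_m\|\le\big(\|D^2H\|\|G\|+\|DH\|\|D_zG\|\big)\|(DH)^{-1}\|\le C,$$
$$\|\partial_\theta F_m\|\le C\rho^{-m\alpha}\rho^mr^{-m}=C.$$

The frozen flow $\psi_t$ of $G$ has Jacobian $\operatorname{diag}(e^{-\epsilon t},e^{-t})$. Because $w$ is $1$-Lipschitz and $\|G\|\le w$, we have $w(\psi_t(z))\ge e^{-t}w(z)$. The frozen flow of $F_m$ is $\phi_t=H\circ\psi_t\circ H^{-1}$, so (18) gives $\sigma_i(D\phi_t)\le Ce^{\alpha t}\sigma_i(D\psi_t)$. Hence
$$\sigma_1(D\phi_t)\,\sigma_2(D\phi_t)^{d-1}\le Ce^{(\alpha d-d+1)t}=Ce^{-(d/p-1)t}.$$
Thus (A1) and (A2) hold with constants independent of $m$, and with $c=d/p-1>0$.

*Step 3: the trajectory.* Let $\theta_m(t)=r^m\cos\epsilon t$, so that $v_m=\frac12r^{m(1+p)}$. The curve
$$z(t)=\big(\tfrac12(\cos\epsilon t+\sin\epsilon t),\,0\big)$$
solves $\dot z=G(z,\theta_m)$. Therefore $x_m=H\circ z$ solves (5) for $F_m$.

During each period, of length $4\pi\rho^{-m}$, the curve $z$ crosses each of the $N^m$ level-$m$ discs twice along a diameter. The map $H$ sends each such diameter to a segment of length $2r^m$. As the residual equals $\|\dot x_m\|$, its time average is at least
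$$\frac{4N^mr^m}{4\pi\rho^{-m}}=\frac1\pi\Big(\frac r4\Big)^m.$$
Its ratio to $v_m^\beta$ is at least $\pi^{-1}\big(4r^{\beta(1+p)-1}\big)^{-m}$, which tends to infinity by (17). ∎
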